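\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{From Instantons to Global Minima: Polynomial-Rate Path Integral Descent for Bracketed Order-Preserving Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Path integral stochastic gradient descent} (PISGD) applies noisy gradient steps to a discretized Euclidean action. Its predicted time to leave a local minimum is exponential in the bounce action, as for quantum tunneling. We prove that pinning the ends of the worldline and slowly raising the scaling parameter makes its cost polynomial on a large nonconvex class. The potential must be bounded below and have a Lipschitz gradient, and its gradient flow must preserve the order defined by \emph{some} closed convex cone. The algorithm is not told the cone. It is given a \emph{bracket}: a lower point with nothing better below it and an upper point with nothing better above it. With polynomially small noise, it comes within $\varepsilon$ of the global minimum value in expectation after $\widetilde O((\Lambda/\varepsilon)^4)$ iterations, where $\Lambda$ is the energy scale of the bracket. The count has no other dependence on the dimension. The order condition includes submodularity in an unknown basis, convexity after adding a dummy variable, and orders with no lattice structure, such as the Loewner order. The proof rests on a min--max theorem: the conserved energy of every Euclidean classical path across the bracket is a lower bound on the global minimum, and these bounds are tight. We also show that, even for quantum algorithms, polynomial dependence on $1/\varepsilon$ is necessary and the bracket cannot simply be withheld.
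\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

A local optimizer that has settled in the wrong basin of a potential $V\colon\R^d\to\R$ must wait for a rare event. For stochastic gradient descent (SGD), the wait is exponential in the barrier height $H_V$. For quantum tunneling, it is exponential in the bounce action $B_V$. Shen et al.~\cite{SHO} introduced PISGD, which runs SGD on a closed imaginary-time path, and argued by a semiclassical calculation that it has the tunneling exponent. They asked whether such a gradient-only path method can be a useful global optimizer.

Matching the tunneling exponent leaves the cost exponential. On the separable benchmarks of~\cite{SHO}, the predicted runtimes of all three methods are $e^{\Theta(d)}$. The expensive event is the creation of an instanton--anti-instanton pair on a path that lies in one basin.

This event can be skipped. If the two ends of the path are held on opposite sides of the landscape, instantons are present from the start, and gradient descent only has to move them. In one dimension such a path must cross the global minimum. In higher dimensions it can go around it, and the action can have many critical paths. The question is when a pinned path is nevertheless forced to find the global minimum.

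We show that it suffices for the gradient flow of $V$ to preserve an order. The order can come from any convex cone, and the algorithm never has to identify it.

\subsection{Overview of Results}

\paragraph{Order-preserving potentials.}
For a closed convex cone $C\subseteq\R^d$, let $C^*=\{w:\ip{w}{u}\ge0\text{ for all }u\in C\}$ be its dual. We call $V$ \emph{order-preserving} for $C$ if any two solutions of $\dot x=-\nabla V(x)$ with $y(0)-x(0)\in C$ satisfy $y(t)-x(t)\in C$ for all $t\ge0$.

\begin{assumption}
The potential $V$ has an $L$-Lipschitz gradient with $L>0$, and $V^\star:=\inf V$ is finite. It is order-preserving for some closed convex cone $C$. The points $x^-,x^+$ form a \emph{bracket}, meaning that
\begin{equation}\label{eq:bracket}
V\ge V(x^-)\ \text{ on }\ x^--C^*,\qquad V\ge V(x^+)\ \text{ on }\ x^++C .
\end{equation}
\end{assumption}

The algorithms receive $L$, the points $x^\pm$, and access to $\nabla V$. The energy scale of the bracket is
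\begin{equation}
\Lambda:=L\,|x^+-x^-|^2+\max\{V(x^-),V(x^+)\}-V^\star .
\end{equation}
If $V$ is a confining isotropic quadratic plus a Lipschitz function, any direction interior to $C\cap C^*$ yields a bracket (Lemma~\ref{lem:bracket}).

\paragraph{Instantons bound the global minimum.}
A Euclidean classical path solves $\ddot x=\lambda^2\nabla V(x)$, where dots now denote derivatives in imaginary time $\tau$. It conserves the energy
\[
\mathcal E[x]:=V(x(\tau))-\frac{|\dot x(\tau)|^2}{2\lambda^2}.
\]

\begin{theorem}[Min--max theorem]\label{thm:minmax}
Under Assumption A, for every $\lambda>0$,
\[
V^\star=\sup\bigl\{\mathcal E[x]:\ T>0,\ \ \ddot x=\lambda^2\nabla V(x)\text{ on }[0,T],\ \ x(0)=x^-,\ x(T)=x^+\bigr\}.
\]
\end{theorem}

The substance is the inequality $\mathcal E[x]\le V^\star$. It holds for every classical path across the bracket, including unstable ones and ones that stay far from every minimizer. Along any such path, the excess potential $V-V^\star$ is at most the kinetic energy.

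\paragraph{Scaling of pinned PISGD.}
Raising $\lambda$ lowers the weight of the kinetic energy. By Theorem~\ref{thm:minmax}, this also drives down the excess potential. Algorithm~1 in Section~\ref{sec:algorithm} therefore runs the update of~\cite{SHO} on a worldline with $N$ links, pinned at $x^\pm$, while $\lambda$ grows geometrically. The learning rate and the noise strength $\sigma$ stay fixed.

\begin{theorem}[Runtime]\label{thm:main}
Under Assumption A, let $N\ge8$ and $\sigma\ge0$. Suppose each gradient of $V$ is replaced by an unbiased estimate with mean squared error at most $\varsigma^2$, independent of the injected noise. Then Algorithm~1 stops after at most $20N^2\ln^2N$ iterations, and
\begin{equation}\label{eq:main}
\E\,V(x_{\rm sol})-V^\star\le 5\Lambda\sqrt{\frac{\ln N}{N}}+12\,L\,d\,\sigma^2N^3\ln N+\frac{2N\varsigma^2}{L}.
\end{equation}
\end{theorem}

For accuracy $\varepsilon\le\Lambda$, take $N=\widetilde O((\Lambda/\varepsilon)^2)$, where $\widetilde O$ hides logarithms of $\Lambda/\varepsilon$. Take $\sigma$ and $\varsigma$ small enough that each noise term is at most $\varepsilon/3$. The resulting comparison is
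\begin{equation}
\begin{alignedat}{3}
&\text{SGD} &\quad \mathcal T&\sim\exp(\widetilde\lambda H_V) &\quad&\text{\cite{SHO}}\\
&\text{Quantum tunneling, closed-loop PISGD} &\quad \mathcal T&\sim\exp(\widetilde\lambda B_V) &&\text{\cite{SHO}}\\
&\text{Pinned PISGD under Assumption A} &\quad \mathcal T&=\widetilde O\bigl((\Lambda/\varepsilon)^4\bigr) &&\text{Theorem~\ref{thm:main}.}
\end{alignedat}
\end{equation}
The first two lines are asymptotic estimates for crossing one barrier at a fixed normalized scaling parameter $\widetilde\lambda$. The third uses a bracket and a schedule. It holds for any number of local minima and assumes no spectral gap or nondegeneracy.

One iteration evaluates $N-1$ gradients in parallel. Treating the kinetic term implicitly reduces both the number of rounds and the total work.

\begin{theorem}[Implicit kinetic steps]\label{thm:implicit}
Under Assumption A and with exact gradients, for each $N\ge8$ a deterministic algorithm produces $N-1$ points whose average value is at most $V^\star+5\Lambda\sqrt{\ln N/N}$. It uses at most $8N$ rounds of $N-1$ gradient evaluations and $O(Nd)$ arithmetic operations per round. Thus $\widetilde O((\Lambda/\varepsilon)^4)$ evaluations of $V$ and $\nabla V$ in total find a point of value at most $V^\star+\varepsilon$, for $\varepsilon\le\Lambda$.
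\end{theorem}

\paragraph{Explicit cases.}
Section~\ref{sec:examples} describes the order condition for several cones. For a rotated orthant, it is submodularity in the rotated basis, which can remain unknown. For the Lorentz cone and a potential that ignores the axial variable, it is convexity. So the two classical tractable classes are instances of one condition. The condition also holds for matrix potentials whose gradient step is Loewner-monotone, and for some potentials that are submodular in no orthonormal basis. On the spike benchmark of~\cite{SHO}, in any rotated coordinates, a random bracket gives a runtime polynomial in $d$.

\paragraph{Limits, including for quantum algorithms.}
Consider quantum algorithms that query $V$ and $\nabla V$ in superposition and must succeed with probability $2/3$.

\begin{theorem}\label{thm:lower}
\emph{(a)} Under Assumption A with $d=1$, a given bracket and $\Lambda\le33$, finding a point of value at most $V^\star+\varepsilon$ needs $\Omega(\varepsilon^{-1/4})$ quantum queries in the worst case.

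\emph{(b)} There is a family satisfying Assumption A with $L=O(1)$ and $\Lambda=O(d)$ for which, if the bracket is withheld, finding a point of value at most $V^\star+d/2$ needs $\Omega(e^{d/64})$ quantum queries.
\end{theorem}

With a bracket, the worst-case query complexity is therefore $(\Lambda/\varepsilon)^{\Theta(1)}$, both classically and quantumly. We do not determine the best exponent. We make no claim for potentials outside Assumption A, or for the squared-quartic benchmark of~\cite{SHO}.

\subsection{Related Work}

Path integral Monte Carlo with a slowly changing parameter is known as simulated quantum annealing~\cite{MST}. Its relation to tunneling rates was studied by Isakov et al.~\cite{Isakov}, and for free ends by Jiang et al.~\cite{Jiang}. Crosson and Harrow~\cite{CH} proved polynomial convergence for a spike cost function. Hastings~\cite{Hastings} showed that a quantum spectral gap does not guarantee convergence in general. For continuous nonconvex optimization, Herman et al.~\cite{Herman} analyze a quantum adiabatic algorithm, and Ozgul et al.~\cite{Ozgul} analyze SGD with decaying noise. These works concern ground states or stationary distributions. Our algorithm need not equilibrate: the proof uses only that gradient steps lower the action.

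Submodular minimization is tractable through the greedy inequality of Edmonds~\cite{Edmonds} and the convex extension of Lov\'asz~\cite{Lovasz}. Bach~\cite{Bach} extended this to continuous domains. Axelrod, Liu and Sidford~\cite{ALS} minimize a submodular function on $[0,1]^d$ with $\widetilde O(dG^6/\varepsilon^6)$ function evaluations, where $G$ is the $\ell_\infty$ Lipschitz constant. These methods need no smoothness, but they work with individual coordinates, so they need the basis. We know of no earlier polynomial guarantee, by any algorithm, for submodularity in an unknown basis or for general cones.

Order-preserving flows are the subject of monotone dynamical systems~\cite{HS}. Its convergence theorems concern equilibria, which need not be global minima. The differential test in Lemma~\ref{lem:order} is the standard quasimonotonicity condition of that theory. Characterizations of order preservation by energy inequalities are known for convex functionals~\cite{Barthelemy}, and projection-based substitutes for meet and join appear in~\cite{Nemeth}.

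The closest mechanism is threshold saturation in spatially coupled codes~\cite{KRU,YJNP}. There, a pinned boundary drives a chain of copies of a coordinatewise monotone recursion into a known state, provided that state minimizes a potential. Takeuchi, Tanaka and Kawabata~\cite{TTK} explain this through classical mechanics. The idea of seeding a chain at its boundary comes from that literature. Here the minimizer is unknown and lies at neither end, and the cone is arbitrary.

Our proof uses Moreau's decomposition~\cite{Moreau62} and the discrete form of his sweeping process~\cite{Moreau77}. The comparison of kinetic and potential energy under rescaling is in the spirit of Derrick's argument~\cite{Derrick}. The new steps are the energy inequality of Proposition~\ref{prop:energy} and its use to drive annealing.

\paragraph{Organization.}
Section~\ref{sec:mechanism} gives the algorithm and proves Theorem~\ref{thm:minmax}. Section~\ref{sec:runtime} proves Theorems~\ref{thm:main} and~\ref{thm:implicit}. Section~\ref{sec:examples} treats explicit potentials. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

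\section{Pinned PISGD: Algorithm and Mechanism}\label{sec:mechanism}

\subsection{Background: Cones, Orders, and Submodularity}

We write $|\cdot|$ for the Euclidean norm on $\R^d$, and $\norm{\cdot}$ for the Euclidean norm of a list of such vectors. Call $(u,w)$ a \emph{complementary pair} if $u\in C$, $w\in C^*$ and $\ip uw=0$.

Moreau's theorem~\cite{Moreau62} states that every $v\in\R^d$ equals $u-w$ for a unique complementary pair, and that $u$ is the projection of $v$ onto $C$. In particular, the function $\frac12\operatorname{dist}(v,C)^2=\frac12|w|^2$ has gradient $-w$.

\begin{lemma}\label{lem:order}
If $\nabla V$ is $L$-Lipschitz, the following are equivalent.
\begin{enumerate}
\item[(i)] $V$ is order-preserving for $C$.
\item[(ii)] $\ip{\nabla V(z+u)-\nabla V(z)}{w}\le0$ for every $z$ and every complementary pair $(u,w)$.
\item[(iii)] For every $z$ and every complementary pair $(u,w)$,
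\begin{equation}\label{eq:submod}
V(z+u)-V(z)\ \ge\ V(z+w+u)-V(z+w).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (i), and start the flow at $x(0)=z$ and $y(0)=z+u$. The function $\ip{w}{y(t)-x(t)}$ is nonnegative and vanishes at $t=0$. Its derivative there is nonnegative, which is (ii).

Assume (ii), and decompose $y(t)-x(t)=u(t)-w(t)$ as above. Then
\[
\frac{d}{dt}\frac{|w|^2}{2}=\ip{w}{\nabla V(y)-\nabla V(x)}\le\ip{w}{\nabla V(x+u)-\nabla V(x)}+L|w|^2\le L|w|^2 .
\]
So $w(0)=0$ implies $w(t)=0$, which is (i).

Finally, (ii) says that $t\mapsto V(z+u+tw)-V(z+tw)$ is nonincreasing, which gives (iii). Applying (iii) to $(u,tw)$ and letting $t\downarrow0$ gives (ii).
\end{proof}

For twice continuously differentiable $V$, these conditions say that $\ip{w}{\nabla^2V(z)\,u}\le0$ for all complementary pairs. We will also use two standard consequences of the Lipschitz gradient:
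\begin{equation}\label{eq:smooth}
\bigl|V(x+v)-V(x)-\ip{\nabla V(x)}{v}\bigr|\le\tfrac L2|v|^2,\qquad |\nabla V(x)|^2\le2L\,(V(x)-V^\star).
\end{equation}

\subsection{Algorithm}\label{sec:algorithm}

A \emph{pinned worldline} is a sequence $x_0,\dots,x_N$ in $\R^d$ with $x_0=x^-$ and $x_N=x^+$. Pinning two opposite slices of a closed loop splits it into two such worldlines. With lattice spacing $a$, the action is
\[
S(x;\lambda)=\frac1{2a}\sum_{j=1}^N|x_j-x_{j-1}|^2+a\lambda^2\sum_{j=1}^{N-1}V(x_j).
\]

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Pinned PISGD}\\[3pt]
\textbf{Input:} Access to $\nabla V$; smoothness bound $L$; bracket $x^-,x^+$.\\
\textbf{Hyperparameters:} Number of links $N\ge8$; noise strength $\sigma\ge0$. Set
\[
a=\frac1N,\quad s=\frac a5,\quad \theta=\frac1{\ln N},\quad \gamma=\frac{\theta}{20N^2},\quad k_{\max}=\Bigl\lfloor\frac{\ln(\theta N/2)}{\gamma}\Bigr\rfloor .
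\]
\begin{enumerate}
\item Initialize $x_j=x^-+\frac jN(x^+-x^-)$ for $0\le j\le N$.
\item For $k=0,\dots,k_{\max}-1$, set $\lambda_k^2=(1+\gamma)^k/L$. For all $1\le j\le N-1$ in parallel, update
\[
x_j\gets x_j-s\,\frac{\partial S}{\partial x_j}(x;\lambda_k)+\sigma\sqrt s\,\xi_j^{(k)},
\]
where the $\xi_j^{(k)}\sim\mathcal N(0,I_d)$ are independent.
\item Return $x_{\rm sol}=x_j$ for a uniformly random $j\in\{1,\dots,N-1\}$.
\end{enumerate}
\end{minipage}}
\end{center}

If function values are available, returning the best slice is at least as good.

\subsection{Hyperparameter Normalization}

Let $\beta=1/(a\lambda)^2$ be the spring constant and $\Delta_j=x_j-x_{j-1}$. Up to a positive factor and an additive constant, the action is
\begin{equation}
F_\beta(x)=\frac\beta2\norm{\Delta}^2+\sum_{j=1}^{N-1}\bigl(V(x_j)-V^\star\bigr).
\end{equation}
Its gradient $r=\nabla F_\beta(x)$ has components
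\begin{equation}\label{eq:residual}
r_j=\nabla V(x_j)-\beta(\Delta_{j+1}-\Delta_j),\qquad 1\le j\le N-1 .
\end{equation}
In these variables, iteration $k$ of Algorithm~1 reads
\begin{equation}\label{eq:update}
x^{(k+1)}=x^{(k)}-\frac{\nabla F_{\beta_k}(x^{(k)})}{5\beta_k}+\zeta^{(k)},\qquad \beta_k=LN^2(1+\gamma)^{-k}.
\end{equation}
The term $\zeta^{(k)}$ collects the injected noise and the gradient error. Given the past, it has mean zero and
\begin{equation}\label{eq:noise}
\E\norm{\zeta^{(k)}}^2\le\frac{d\sigma^2}{5}+\frac{N\varsigma^2}{25\beta_k^2}.
\end{equation}
Since $(1+\gamma)^{k_{\max}}\le\theta N/2$, we have $\beta_k\ge2LN/\theta$ for all $0\le k\le k_{\max}$.

\subsection{Instantons: Classical Paths that Bound the Global Minimum}

The next inequality is the discrete, approximate form of Theorem~\ref{thm:minmax}. It holds for every pinned worldline, so the algorithm does not have to preserve any order itself.

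\begin{proposition}[Energy inequality]\label{prop:energy}
Under Assumption A, for every pinned worldline, every $\beta>0$ and every $1\le m\le N-1$,
\begin{equation}\label{eq:energy}
V(x_m)-V^\star\le\frac\beta2|\Delta_{m+1}|^2+2\norm r\norm\Delta+L\norm\Delta^2+2\Lambda\sqrt{L/\beta}.
\end{equation}
\end{proposition}

To prove it, we slide the cone $x_j-C^*$ down the worldline and let it push an arbitrary point $y$ ahead of it. Order preservation compares the force on the pushed point with the force on the worldline. The work done by the spring forces then telescopes.

\begin{proof}
Put $\eta=\norm r\norm\Delta+\frac L2\norm\Delta^2$ and fix $y\in\R^d$.

\emph{Step 1: the swept path.} Set $z_{N+1}=y$. For $j=N+1,N,\dots,1$, use Moreau's decomposition to define a complementary pair $(u_j,w_{j-1})$ and a point $z_{j-1}$ by
\[
z_j-x_{j-1}=u_j-w_{j-1},\qquad z_{j-1}:=z_j-u_j=x_{j-1}-w_{j-1}.
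\]
Applying~\eqref{eq:submod} at $z_{j-1}$ with this pair gives
\begin{equation}\label{eq:step}
V(z_j)-V(z_{j-1})\ge V(x_{j-1}+u_j)-V(x_{j-1}).
\end{equation}
For $j=N+1$, the right side is nonnegative by~\eqref{eq:bracket}. Also $z_0\in x^--C^*$. Hence
\begin{equation}\label{eq:ends}
V(y)\ge V(z_N),\qquad V(z_0)\ge V(x^-).
\end{equation}

\emph{Step 2: the spring terms telescope.} For $1\le j\le N$ we have $\Delta_j=u_j+w_j-w_{j-1}$. The vector $u_j$ is orthogonal to $w_{j-1}$ and has nonnegative inner product with every $w_i$. Therefore
\[
\ip{\Delta_j}{u_j}\ge|u_j|^2\quad(1\le j\le N),\qquad \ip{\Delta_{j-1}}{u_j}\le\ip{u_{j-1}}{u_j}\quad(2\le j\le N).
\]
The first inequality gives $|u_j|\le|\Delta_j|$. Together they give
\begin{equation}\label{eq:telescope}
\ip{\Delta_j-\Delta_{j-1}}{u_j}\ge\tfrac12\bigl(|u_j|^2-|u_{j-1}|^2\bigr),\qquad 2\le j\le N.
\end{equation}
By~\eqref{eq:step} and~\eqref{eq:smooth},
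\[
V(z_j)-V(z_{j-1})\ge\ip{\nabla V(x_{j-1})}{u_j}-\tfrac L2|u_j|^2 .
\]
For $2\le j\le N$, substitute $\nabla V(x_{j-1})=r_{j-1}+\beta(\Delta_j-\Delta_{j-1})$ and use~\eqref{eq:telescope}. Sum over $1\le j\le N$, and apply~\eqref{eq:ends}, the bound $|u_j|\le|\Delta_j|$ and Cauchy--Schwarz. The result is
\begin{equation}\label{eq:certificate}
V(y)\ge V(x^-)-\frac\beta2|\Delta_1|^2-|\nabla V(x^-)|\,|\Delta_1|-\eta .
\end{equation}
The right side does not depend on $y$, so it is a lower bound on $V^\star$.

\emph{Step 3: the boundary force.} Let $A=V(x^-)-V^\star\le\Lambda$ and $B=\frac\beta2|\Delta_1|^2$. By~\eqref{eq:smooth} and~\eqref{eq:certificate},
\[
A-B\le2\sqrt{L/\beta}\,\sqrt{AB}+\eta .
\]
If $B\le A$ then $\sqrt{AB}\le\Lambda$. If $B>A$ then $A-B<0$. In both cases,
\begin{equation}\label{eq:AB}
A-B\le2\Lambda\sqrt{L/\beta}+\eta .
\end{equation}

\emph{Step 4: approximate conservation of energy.} For $1\le j\le N-1$, equations~\eqref{eq:smooth} and~\eqref{eq:residual} give
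\begin{align*}
V(x_j)-V(x_{j-1})&\le\ip{\nabla V(x_j)}{\Delta_j}+\tfrac L2|\Delta_j|^2\\
&\le\ip{r_j}{\Delta_j}+\tfrac\beta2\bigl(|\Delta_{j+1}|^2-|\Delta_j|^2\bigr)+\tfrac L2|\Delta_j|^2 .
\end{align*}
Summing over $1\le j\le m$ yields $V(x_m)-V^\star\le A-B+\frac\beta2|\Delta_{m+1}|^2+\eta$. Combining this with~\eqref{eq:AB} proves~\eqref{eq:energy}.
\end{proof}

The lower bound~\eqref{eq:certificate} can be computed from the worldline without knowing $C$. For an orthant and an increasing worldline, the swept path is the coordinatewise minimum $z_j=x_j\wedge y$, and~\eqref{eq:step} is the comparison behind Edmonds' greedy inequality.

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
Sample a classical path at spacing $h=T/N$ and put $\beta=1/(\lambda h)^2$. Since $\ddot x$ is Lipschitz on $[0,T]$, both $|r_j|$ and $|\Delta_j|$ are $O(h)$, uniformly in $j$. The last three terms of~\eqref{eq:energy} are then $O(h)$. Taking $m=1$ and $N\to\infty$ gives
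\[
V(x(0))-V^\star\le\frac{|\dot x(0)|^2}{2\lambda^2},
\]
which is $\mathcal E[x]\le V^\star$.

For tightness, fix $y$ and $T>2$. Consider
\[
I[x]=\int_0^T\Bigl(\frac{|\dot x|^2}{2\lambda^2}+V(x)-V^\star\Bigr)d\tau
\]
on $H^1$ paths from $x^-$ to $x^+$. By the direct method it has a minimizer, which is a classical path. Compare it with the path that moves linearly to $y$ in unit time, rests there, and moves linearly to $x^+$ in unit time. This gives $\min I\le c_y+T(V(y)-V^\star)$, with $c_y$ independent of $T$. Along the minimizer, the integrand is at least the constant $V^\star-\mathcal E[x]$. Hence
\[
V^\star-\mathcal E[x]\le c_y/T+V(y)-V^\star .
\]
Let $T\to\infty$, and then let $V(y)\to V^\star$.
\end{proof}

\section{Pinned PISGD Runtime Analysis}\label{sec:runtime}

\subsection{Potential Energy Is Controlled by Kinetic Energy}

For a pinned worldline and a spring constant $\beta$, define
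\[
K=\frac{\beta\norm\Delta^2}{2N},\qquad P=\frac1N\sum_{j=1}^{N-1}\bigl(V(x_j)-V^\star\bigr),\qquad R=K+\frac{2N\norm r^2}{\theta\beta}.
\]
Thus $F_\beta/N=K+P$. The quantity $R$ measures the progress available at the current step: annealing gains from $K$, and a gradient step gains from $\norm r^2$. Set $f=\Lambda\sqrt{2\theta/N}$.

\begin{lemma}\label{lem:virial}
Under Assumption A, if $\beta\ge2LN/\theta$, then $P\le(1+2\theta)R+f$.
\end{lemma}

\begin{proof}
Sum~\eqref{eq:energy} over $m$ and divide by $N$:
\[
P\le K+2\norm r\norm\Delta+L\norm\Delta^2+2\Lambda\sqrt{L/\beta}.
\]
The last term is at most $f$. Since $\norm\Delta^2=2NK/\beta$, we have $L\norm\Delta^2\le\theta K$ and
\[
2\norm r\norm\Delta\le\theta K+\frac{2N\norm r^2}{\theta\beta}.
\]
Hence $P\le R+2\theta K+f$, and $K\le R$.
\end{proof}

We record three estimates used by both runtime proofs. First, on the initial straight worldline with $\beta_0=LN^2$, write $D=|x^+-x^-|$. Then $K=LD^2/2$, and smoothness gives $P\le\max_\pm V(x^\pm)-V^\star+LD^2/8$. So initially
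\begin{equation}\label{eq:initial}
P+(1+\gamma)K\le\Lambda .
\end{equation}
Second, let $\alpha=1/(2+3\theta)$, so that $\frac12-\frac34\theta\le\alpha\le\frac12$. For $N\ge8$ we have $1<\theta N/2\le N$ and $N^\theta=e$. Therefore
\begin{equation}\label{eq:constants}
e^{\gamma/2}\Bigl(\frac{\theta N}2\Bigr)^{-\alpha}\le e^{\gamma/2+3/4}\sqrt{\frac{2\ln N}{N}}\le3\sqrt{\frac{\ln N}{N}} .
\end{equation}
Third, for $N\ge8$,
\begin{equation}\label{eq:f}
f\le0.7\,\Lambda\sqrt{\ln N/N}.
\end{equation}

\subsection{Convergence under Annealing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The iteration count follows from the definition of $k_{\max}$. Let $K_k,P_k,R_k,r^{(k)}$ be evaluated at $(x^{(k)},\beta_k)$, and define
\[
\Psi_k=P_k+(1+\gamma)K_k .
\]
Because $\beta_k=(1+\gamma)\beta_{k+1}$,
\[
F_{\beta_k}(x^{(k+1)})/N=\Psi_{k+1},\qquad F_{\beta_k}(x^{(k)})/N=\Psi_k-\gamma K_k .
\]
The gradient of $F_{\beta_k}$ is Lipschitz with constant $4\beta_k+L\le5\beta_k$. Writing $\E_k$ for expectation given the past, update~\eqref{eq:update} gives
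\[
\E_kF_{\beta_k}(x^{(k+1)})\le F_{\beta_k}(x^{(k)})-\frac{\norm{r^{(k)}}^2}{10\beta_k}+\frac{5\beta_k}2\,\E_k\norm{\zeta^{(k)}}^2 .
\]
Divide by $N$, and use~\eqref{eq:noise} and the identity $1/(10N)=2N\gamma/\theta$. This yields
\begin{equation}\label{eq:drift}
\E_k\Psi_{k+1}\le\Psi_k-\gamma R_k+\nu_k,\qquad \nu_k=\frac{\beta_kd\sigma^2}{2N}+\frac{\varsigma^2}{10\beta_k}.
\end{equation}
Lemma~\ref{lem:virial} and $\gamma\le\theta$ give $\Psi_k\le(2+3\theta)R_k+f$. Equivalently, $R_k\ge\alpha(\Psi_k-f)$. Substituting into~\eqref{eq:drift},
\[
\E\Psi_{k+1}-f\le(1-\alpha\gamma)(\E\Psi_k-f)+\nu_k .
\]
Iterate this from~\eqref{eq:initial}. Since $\gamma k_{\max}\ge\ln(\theta N/2)-\gamma$, estimates~\eqref{eq:constants} and~\eqref{eq:f} give
\[
\E\Psi_{k_{\max}}\le f+\Lambda e^{-\alpha\gamma k_{\max}}+\sum_{k<k_{\max}}\nu_k\le3.7\,\Lambda\sqrt{\frac{\ln N}N}+\sum_{k<k_{\max}}\nu_k .
\]
The two geometric sums satisfy
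\[
\sum_{k<k_{\max}}\beta_k\le\frac{LN^2(1+\gamma)}{\gamma},\qquad \sum_{k<k_{\max}}\frac1{\beta_k}\le\frac1{\gamma\beta_{k_{\max}}}\le\frac{10N}L .
\]
Hence $\sum_k\nu_k\le10(1+\gamma)Ld\sigma^2N^3\ln N+N\varsigma^2/L$. Finally,
\[
\E V(x_{\rm sol})-V^\star=\frac N{N-1}\,\E P_{k_{\max}}\le\frac87\,\E\Psi_{k_{\max}},
\]
which proves~\eqref{eq:main}.
\end{proof}

\subsection{Beyond Explicit Steps}

Stiff springs force the small step in~\eqref{eq:update}. They are quadratic, so they can be handled exactly instead. Start from the straight worldline with $\beta_0=LN^2$. While $\beta_k\ge2LN/\theta$, let $x^{(k+1)}$ be the pinned worldline $x$ that minimizes
\begin{equation}\label{eq:prox}
\frac{\beta_k}2\sum_{j=1}^N|x_j-x_{j-1}|^2+\sum_{j=1}^{N-1}\Bigl(\ip{\nabla V(x_j^{(k)})}{x_j}+\frac L2\,|x_j-x_j^{(k)}|^2\Bigr),
\end{equation}
and set
\[
\beta_{k+1}=(1-\gamma_k)\beta_k,\qquad \gamma_k=\frac{\theta\beta_k}{16LN^2}\le\frac\theta{16}.
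\]
Minimizing~\eqref{eq:prox} takes one tridiagonal solve per coordinate.

\begin{proof}[Proof of Theorem~\ref{thm:implicit}]
Each step raises $1/\beta_k$ by at least $\theta/(16LN^2)$. So the loop ends within $8N$ steps.

Evaluate $K,P,R,r$ at $(x^{(k+1)},\beta_k)$, and let $\delta=x^{(k+1)}-x^{(k)}$. After adding a constant, \eqref{eq:prox} is an $L$-strongly convex upper bound on $F_{\beta_k}$ that is exact at $x^{(k)}$. Thus the step lowers $F_{\beta_k}$ by at least $\frac L2\norm\delta^2$. Its optimality condition gives
\[
r_j=\nabla V(x_j^{(k+1)})-\nabla V(x_j^{(k)})-L\delta_j ,
\]
so $\norm r\le2L\norm\delta$. With $\Phi_k=F_{\beta_k}(x^{(k)})/N$, it follows that
\[
\Phi_{k+1}\le\Phi_k-\frac{\norm r^2}{8LN}-\gamma_kK=\Phi_k-\gamma_kR .
\]
By Lemma~\ref{lem:virial}, $\Phi_{k+1}\le P+K\le(2+2\theta)R+f$. Therefore
\[
\Bigl(1+\frac{\gamma_k}{2+2\theta}\Bigr)(\Phi_{k+1}-f)\le\Phi_k-f .
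\]
Bernoulli's inequality and $\gamma_k\le\theta/16$ give
\[
(1-\gamma_k)^{-\alpha}\le1+\frac{\alpha\gamma_k}{1-\gamma_k}\le1+\frac{\gamma_k}{2+2\theta}.
\]
Induction from~\eqref{eq:initial} now shows $\Phi_k\le f+\Lambda(\beta_k/\beta_0)^\alpha$. At termination, $\beta_k/\beta_0<2/(\theta N)$. By~\eqref{eq:constants} and~\eqref{eq:f}, the average excess of the interior slices is at most $\frac87\Phi_k\le5\Lambda\sqrt{\ln N/N}$. One evaluation of $V$ per slice selects the best.
\end{proof}

\section{Explicit Potentials}\label{sec:examples}

For a fixed cone, condition~\eqref{eq:submod} is preserved by sums and by positive multiples. Linear functions and all multiples of $|x|^2$ satisfy it with equality, for every cone.

\subsection{Brackets from a Single Direction}

\begin{lemma}\label{lem:bracket}
Let $V(x)=\frac\mu2|x|^2+W(x)$ with $\mu>0$ and $|\nabla W|\le G$. Let $e$ be a unit vector such that the ball of radius $\rho>0$ around $e$ lies in $C\cap C^*$. Then $x^\pm=\pm be$, with $b=G/(\mu\rho)$, is a bracket. If $\nabla V$ is $L$-Lipschitz, then $\Lambda\le(4L+2\mu)b^2$.
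\end{lemma}

\begin{proof}
For $v\in C\cup C^*$, the assumption on $e$ gives $\ip ev\ge\rho|v|$. Hence
\[
V(\pm(be+v))-V(\pm be)\ge\mu b\ip ev-G|v|\ge0,
\]
which is~\eqref{eq:bracket}. Since $\rho\le1$, we have $G\le\mu b$, and so
\[
V(x^\pm)-V^\star\le\tfrac\mu2b^2+Gb+\frac{G^2}{2\mu}\le2\mu b^2 .\qedhere
\]
\end{proof}

In particular, let $W$ be any order-preserving, $G$-Lipschitz potential with an $L$-Lipschitz gradient, and suppose such $e$ and $\rho$ are known. Apply Theorem~\ref{thm:implicit} to $W+\frac\mu2|x|^2$ with $\mu=\varepsilon/R_0^2$. This finds a point with
\[
W(x)\le\min_{|y|\le R_0}W(y)+\varepsilon
\]
using a number of evaluations polynomial in $L$, $G$, $R_0$, $1/\rho$ and $1/\varepsilon$.

\subsection{Submodular and Separable Potentials in an Unknown Basis}

Let $C$ be the positive orthant of an orthonormal basis. Then $C^*=C$, and complementary pairs are nonnegative vectors with disjoint supports. Condition~\eqref{eq:submod} becomes
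\[
V(x\vee y)+V(x\wedge y)\le V(x)+V(y)
\]
in that basis. For smooth $V$, this says $\partial_i\partial_jV\le0$ for $i\ne j$. It allows arbitrary multiwell terms in each coordinate, coupled ferromagnetically on any graph. Given a bracket, Theorems~\ref{thm:main} and~\ref{thm:implicit} apply without knowledge of the basis.

\paragraph{Boxes.}
Let $W$ be submodular and twice continuously differentiable on $[0,1]^d$, with Hessian norm at most $1$ and $|\partial_iW|\le1$. Define $h(t)=3t^2-2t^3$ on $[0,1]$, extended by constants, and put $V(x)=W(h(x_1),\dots,h(x_d))$. Then $V$ is submodular and has the same minimum as $W$. It satisfies Assumption A with $L=9$, bracket $(\mathbf 0,\mathbf 1)$ and $\Lambda\le10d$. So Theorem~\ref{thm:implicit} reaches error $\varepsilon d$ with $\widetilde O(\varepsilon^{-4})$ gradient evaluations, in every dimension.

\paragraph{The spike benchmark.}
Let $V=\sum_iU(x_i)$ in some orthonormal basis. Suppose $U(z)-z^2/2$ has bounded first and second derivatives, and $U$ has a unique global minimum, which is nondegenerate. The Gaussian spike used in~\cite{SHO} has this form. Then $V(x)-V^\star\ge c|x-x^\star|^2$ for a constant $c>0$, so value accuracy gives distance accuracy.

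If the basis is known, $x^\pm=\pm b\mathbf 1$ with a large constant $b$ is a bracket with $\Lambda=O(d)$. By Theorem~\ref{thm:main} and Markov's inequality, $\widetilde O(d^4)$ iterations reach a ball of fixed radius around $x^\star$ with probability at least $0.9$.

If the basis is unknown, choose $e$ uniformly on the unit sphere. A separable potential is order-preserving for every orthant of its basis, including the one that contains $e$. Since $\Pr(|e_i|\le t)\le t\sqrt d$, Lemma~\ref{lem:bracket} applies with $G=O(\sqrt d)$ and $\rho=0.1\,d^{-3/2}$, with probability at least $0.9$. The runtime is again polynomial in $d$.

\subsection{Convex Potentials and the Lorentz Cone}

Write $x=(t,y)$ with $d\ge2$, and let $C=\{t\ge|y|\}$, which is self-dual. Its nonzero complementary pairs are $u=p(1,v)$ and $w=q(1,-v)$, with $|v|=1$ and $p,q>0$. A twice continuously differentiable potential is therefore order-preserving exactly when
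\begin{equation}\label{eq:lorentz}
\nabla_y^2V\succeq(\partial_t^2V)\,I .
\end{equation}
The mixed derivatives $\partial_t\nabla_yV$ are unrestricted.

If $V$ does not depend on $t$, then~\eqref{eq:lorentz} is convexity. This reflects the known link between order-preserving and nonexpansive maps~\cite{CT}. In general, the sections at fixed $t$ need not be convex: $g(y)-Lt^2/2$ satisfies~\eqref{eq:lorentz} for every $g$ with $\nabla^2g\succeq-LI$. The last example is not bounded below, but it shows that the local condition places no restriction on one section.

\subsection{Nonseparable Potentials beyond Lattices}

Suppose that $V=\frac\mu2|x|^2-\Gamma(x)$, and that $\nabla\Gamma(x+u)-\nabla\Gamma(x)\in C$ whenever $u\in C$. Then Lemma~\ref{lem:order}(ii) holds. So any potential with an order-preserving gradient step has an order-preserving flow. For the positive semidefinite cone, this covers matrix potentials with a Loewner-monotone gradient step. One may also add $\operatorname{tr}(AX^2)$ for any symmetric $A$, because complementary positive semidefinite matrices have product zero.

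A data-driven example is
\begin{equation}\label{eq:data}
V(x)=\frac\mu2|x|^2-\frac1n\sum_{i=1}^n\varphi_i(\ip{a_i}{x}),\qquad \ip{a_i}{a_j}\ge0\ \text{ for all }i,j,
\end{equation}
where each $\varphi_i$ is convex with bounded first and second derivatives. It is order-preserving for the cone generated by the $a_i$. Given a bracket, Theorem~\ref{thm:main} applies with minibatch gradients. With all the data at hand, Fenchel duality turns~\eqref{eq:data} into a submodular problem in $n$ variables, but Algorithm~1 does not use this representation.

Such a potential need not be submodular in any orthonormal basis. In $\R^3$, take
\[
a_j=\Bigl(\sqrt{\cos\tfrac\pi5},\ \cos\tfrac{2\pi j}5,\ \sin\tfrac{2\pi j}5\Bigr),\qquad j=1,\dots,5,
\]
and let each $\varphi_j''$ be continuous, nonzero and compactly supported. The inner products are nonnegative, and the orthogonal pairs form a five-cycle.

For each $j$, there is a point at which the Hessian is $\mu I-c\,a_ja_j^\top$ with $c>0$. In a basis where $V$ is submodular, the nonzero coordinates of each $a_j$ must therefore share one sign. Orthogonal vectors then have disjoint supports, so each orthogonal pair contains a vector on a coordinate axis. Covering a five-cycle takes at least three such vectors. No two of the $a_j$ are parallel, so these three are mutually orthogonal. This is impossible, since a five-cycle has no triangle.

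\appendix

\section{Lower Bounds for Quantum Algorithms}\label{app:lower}

We prove Theorem~\ref{thm:lower} by the hybrid argument of Bennett, Bernstein, Brassard and Vazirani~\cite{BBBV}. Let $V_\omega$ be a random potential whose value and gradient agree with those of a fixed $V_0$ outside a set $A_\omega$. Suppose that $\Pr(x\in A_\omega)\le p$ for every $x$.

On any fixed state, the two query operators give results at expected distance at most $2\sqrt p$. After $Q$ queries, the final states for $V_\omega$ and $V_0$ are therefore at expected distance at most $2Q\sqrt p$. So the output lies in $A_\omega$ with probability at most $p+2Q\sqrt p$. For $p\le1/3$, reaching $A_\omega$ with probability $2/3$ needs $Q\ge1/(6\sqrt p)$.

\paragraph{Part (a).}
Let $\psi(t)=16t^2(1-t)^2$ on $[0,1]$ and $\psi=0$ elsewhere. Put $M=\lfloor(2\varepsilon)^{-1/2}\rfloor$. For $\omega$ uniform in $\{1,\dots,M\}$, set
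\[
V_\omega(x)=-\psi(Mx-\omega+1)/M^2,\qquad V_0=0 .
\]
Every scalar flow with a Lipschitz vector field preserves the usual order. So Assumption A holds with $L=32$, bracket $(0,1)$ and $\Lambda\le33$. The minimum is $-1/M^2\le-2\varepsilon$. An $\varepsilon$-optimal point must lie in $A_\omega=((\omega-1)/M,\omega/M)$. Taking $p=1/M$ gives $Q=\Omega(\varepsilon^{-1/4})$.

\paragraph{Part (b).}
Let $\omega$ be uniform in $\{\pm1\}^d$, and let $\varphi(m)=12\max\{m-\frac14,0\}^3$. Define
\[
m_\omega(x)=\frac1d\sum_{i=1}^d\tanh(\omega_ix_i),\qquad V_\omega(x)=\frac{|x|^2}2-d\,\varphi(m_\omega(x)),\qquad V_0(x)=\frac{|x|^2}2 .
\]
In the coordinates $y_i=\omega_ix_i$, the mixed second derivatives are nonpositive. So $V_\omega$ is order-preserving for the corresponding orthant.

On $[-1,1]$ we have $0\le\varphi'\le21$ and $0\le\varphi''\le54$. Hence $L\le76$, and $\partial V_\omega/\partial y_i$ has the sign of $y_i$ when $|y_i|\ge21$. Thus $x^\pm=\pm21\,\omega$ is a bracket, and $\Lambda=O(d)$.

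Since $\tanh1>3/4$, we have $V_\omega(\omega)\le-d$. Outside $A_\omega=\{m_\omega>1/4\}$, we have $V_\omega=V_0\ge0$. So every $(d/2)$-optimal point lies in $A_\omega$. Hoeffding's inequality gives $p\le e^{-d/32}$, and therefore $Q=\Omega(e^{d/64})$. \qed

\begin{thebibliography}{99}
\small
\bibitem{ALS} B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA 2020. arXiv:1909.00171.
\bibitem{Bach} F. Bach. Submodular functions: from discrete to continuous domains. \emph{Math. Program.} 175 (2019).
\bibitem{Barthelemy} L. Barth\'elemy. Invariance d'un convexe ferm\'e par un semi-groupe associ\'e \`a une forme non-lin\'eaire. \emph{Abstr. Appl. Anal.} 1 (1996).
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26 (1997).
\bibitem{CT} M. G. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78 (1980).
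\bibitem{CH} E. Crosson, A. W. Harrow. Simulated quantum annealing can be exponentially faster than classical simulated annealing. FOCS 2016.
\bibitem{Derrick} G. H. Derrick. Comments on nonlinear wave equations as models for elementary particles. \emph{J. Math. Phys.} 5 (1964).
\bibitem{Edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem{Hastings} M. B. Hastings, with an appendix by M. H. Freedman. Obstructions to classically simulating the quantum adiabatic algorithm. arXiv:1302.5733.
\bibitem{Herman} D. Herman et al. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385.
\bibitem{HS} M. W. Hirsch, H. Smith. Monotone dynamical systems. In \emph{Handbook of Differential Equations: Ordinary Differential Equations}, vol.~2, 2005.
\bibitem{Isakov} S. V. Isakov et al. Understanding quantum tunneling through quantum Monte Carlo simulations. \emph{Phys. Rev. Lett.} 117, 180402 (2016).
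\bibitem{Jiang} Z. Jiang, V. N. Smelyanskiy, S. Boixo, H. Neven. Path-integral quantum Monte Carlo simulation with open-boundary conditions. arXiv:1708.07117.
\bibitem{KRU} S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inf. Theory} 57 (2011).
\bibitem{Lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.
\bibitem{MST} R. Marto\v{n}\'ak, G. E. Santoro, E. Tosatti. Quantum annealing by the path-integral Monte Carlo method: the two-dimensional random Ising model. \emph{Phys. Rev. B} 66, 094203 (2002).
\bibitem{Moreau62} J.-J. Moreau. D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires. \emph{C. R. Acad. Sci. Paris} 255 (1962).
\bibitem{Moreau77} J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations} 26 (1977).
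\bibitem{Nemeth} A. B. N\'emeth, S. Z. N\'emeth. Lattice-like operations and isotone projection sets. \emph{Linear Algebra Appl.} 439 (2013).
\bibitem{Ozgul} G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.
\bibitem{SHO} J. Shen, D. Herman, G. Ozgul, A. Seshadri, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti, N. Kumar. From quantum tunneling to classical optimization through instantons. arXiv:2610.06797.
\bibitem{TTK} K. Takeuchi, T. Tanaka, T. Kawabata. A phenomenological study on threshold improvement via spatial coupling. \emph{IEICE Trans. Fundamentals} E95-A (2012).
\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen, H. D. Pfister. A simple proof of threshold saturation for coupled vector recursions. IEEE Information Theory Workshop, 2012.
\end{thebibliography}

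\end{document}
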